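# Inducing Action Behavior by Analogy: A Least State-Set Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who gives up a static law admits states in which she has never seen her actions at work. Varzinczak has suggested that she fill the gap by analogy with the known states that are closest under set inclusion. We ask which states she must know for every such guess to be right. Over finitely many atoms the answer is essentially unique. Whatever the true static laws and the behavior of the actions, all minimal sufficient sets of states coincide up to flipping atoms that are constant on them. In particular they have the same size, and one can be found in polynomial time from a table of the domain. If all valuations are possible and all $n$ atoms are essential, there is a least sufficient set, which we describe explicitly. Its size lies between $T$ and $T^{O(\log n)}$, where $T$ is the size of the *largest* irredundant decision tree for the behavior, and the order of this exponent is optimal. We also determine the complexity of recognizing indispensable states. Finally, we show that without integrity constraints, alternating Winslett updates by a formula and by its negation become periodic after $\Theta(n^2)$ rounds in the worst case.

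## 1 Introduction

A coffee machine sells a coffee exactly when it has power and the customer holds a token or a card. Two agents have been watching it, and each has formed a mistaken belief about which situations can arise.

The first believes that nobody holds both a token and a card. One day she meets such a customer, gives up her belief, and has to guess whether he can buy. She looks at the most similar situations she knows, those in which one means of payment is missing, and her guess is right.

The second believes that everybody holds a token or a card. She knows as many situations as the first, six out of eight. When an empty-handed customer walks up to the powered machine, she reasons in the same way, and her guess is wrong.

Both agents contract a static law and induce the behavior of an action by analogy. Varzinczak proposes this in Section 9.2 of his study of action theory change [14], as an alternative to leaving new states without transitions. He notes that the guesses may be wrong, and leaves open how to express them syntactically and how to undo them. We consider a question that comes before these: *what must the agent know for the analogy to be safe?*

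Call a set of known states a *seed* if every guess made from it is right, and a *core* if it is a minimal seed. For numerical distances the corresponding minimal sets can have different sizes, and finding a smallest one is NP-hard [15]. The inclusion-based closeness of [14] behaves differently. Our results, all for finitely many atoms, are the following.

- In every domain, all cores are copies of one another (Theorem 3.1).
- If all valuations are possible and all atoms are essential, the core is unique. It consists of the states whose literals can be listed so that each still matters when its turn comes (Theorem 4.1).
- Under the same assumptions, the size of the core is governed by the largest irredundant decision tree, up to an exponent of order $\log n$ that cannot be improved (Theorems 5.1 and 5.2).
- For domains given by formulas, deciding whether a state belongs to every seed is NP-complete without static laws and PSPACE-complete with them (Theorem 6.1).

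Section 2 fixes the notation. Section 3 treats seeds semantically, and Section 4 gives their syntactic counterpart. Sections 5 and 6 deal with size and complexity, and Section 7 applies the results to iterated update. We then discuss earlier work (Section 8) and two variants of the method (Section 9), and conclude. Three longer constructions are in the appendices.

## 2 Logical Preliminaries

### 2.1 Domains and Behaviors

Let $\mathfrak{Prop}$ be a set of $n\geq1$ atoms. The atom of a literal $\ell$ is $|\ell|$. A *term* is a consistent set of literals, read as a conjunction, and a *valuation* is a maximal term. We write $\mathit{val}(\varphi)$ for the set of valuations satisfying a formula or term $\varphi$.

As in [14], a model consists of a set of valuations and one accessibility relation for each action. Static laws are Boolean formulas, effect laws have the form $\varphi\to[a]\psi$, and executability laws have the form $\varphi\to\langle a\rangle\top$. We need only the following abstraction of the model that describes the world correctly.

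**Definition 2.1 (Domain).** A *domain* is a pair $\langle\Omega,\beta\rangle$, where $\Omega$ is a nonempty set of valuations, called *states*, and $\beta$ is a function on $\Omega$. We call $\beta(w)$ the *behavior* at $w$.

Thus $\Omega$ is given by the true static laws. Typically $\beta(w)$ is the set of actions executable at $w$. It may also record which formulas $[a]\psi$ from some list hold at $w$.

In our running example the atoms are *power*, *token* and *card*, and we write states as bit strings in that order. All eight states are possible, and *buy* is executable at 101, 110 and 111.

### 2.2 Closeness between Valuations

Let $u\triangle v$ be the set of atoms on which $u$ and $v$ differ. For $D\subseteq\mathfrak{Prop}$, let $u^D$ be $u$ with the atoms of $D$ flipped. We put $u^p=u^{\{p\}}$ and $W^D=\{w^D:w\in W\}$. The *interval* $[u,v]$ is the set of valuations that agree with $u$ and $v$ wherever these two agree.

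**Definition 2.2 (Closest state).** A state $u\in W$ is *closest to $x$ in $W$* if no $v\in W$ has $v\triangle x\subsetneq u\triangle x$. Equivalently, $W\cap[u,x]=\{u\}$.

This is the closeness of Winslett's Possible Models Approach [16], adopted in [14, Definition 9.2].

### 2.3 Essential Atoms

A domain is *unconstrained* if $\Omega$ contains all valuations. In such a domain, an atom $p$ is *essential under* a term $\tau$ if there are $x,x^p\in\mathit{val}(\tau)$ with $\beta(x)\neq\beta(x^p)$. Let $\mathit{ess}(\tau)$ be the set of these atoms. It contains no atom of $\tau$, it can only shrink as $\tau$ grows, and it is empty exactly when $\beta$ is constant on $\mathit{val}(\tau)$.

A domain is *free* if it is unconstrained and $\mathit{ess}(\emptyset)=\mathfrak{Prop}$. The running example is free.

## 3 Semantics of Induction by Analogy

### 3.1 Seeds

Suppose the agent believes that only the states in $W\subseteq\Omega$ are possible, and knows the behavior at each of them. When a contraction makes her admit a new state $x$, she copies to it the behavior of a state closest to $x$ in $W$. (Definition 9.3 of [14] only bounds the arrows of a new state by those of a closest one. We follow the accompanying text, where they are copied, and we consider outgoing behavior only.)

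There may be several closest states, and the agent has no reason to prefer any of them. We therefore ask that every choice be right.

**Definition 3.1 (Seed, core).** A nonempty $W\subseteq\Omega$ is a *seed* if $\beta(u)=\beta(x)$ whenever $x\in\Omega$ and $u$ is closest to $x$ in $W$. A *core* is an inclusion-minimal seed.

Cores exist, because $\Omega$ is a seed. To study them we look at the minimal changes that alter the behavior.

**Definition 3.2 (Move).** For states $u,x$, there is a *move* $u\leadsto x$ if $x$ is the only state in $[u,x]$ whose behavior differs from $\beta(u)$. A *walk* is a finite sequence of consecutive moves.

If $\beta(u)\neq\beta(x)$, then $u\leadsto y$ for some $y\in[u,x]$: among the states in $[u,x]$ with behavior other than $\beta(u)$, take one with $u\triangle y$ minimal. We call this a move *towards* $x$.

**Lemma 3.1.** *A nonempty set of states is a seed if and only if it is closed under moves.*

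**Proof.** ($\Rightarrow$) Let $W$ be a seed, $u\in W$ and $u\leadsto x$. Choose $v\in W\cap[u,x]$ with $v\triangle x$ minimal. Since $[v,x]\subseteq[u,x]$, the state $v$ is closest to $x$ in $W$. Hence $\beta(v)=\beta(x)\neq\beta(u)$, and so $x=v\in W$.

($\Leftarrow$) Let $W$ be closed, and let $u$ be closest to $x$ in $W$. If $\beta(u)\neq\beta(x)$, a move from $u$ towards $x$ gives a second element of $W\cap[u,x]$, a contradiction. ∎

So the cores are the strongly connected components of the move graph that no move leaves.

In our example the only core is $\{100,101,110,001,010\}$. The first agent of the Introduction knows these states and 000. The moves from 000 lead to 101 and 110, so she has a seed. The second agent is missing 100.

### 3.2 Uniqueness of the Core

The terminal components of a directed graph are in general unrelated. Those of a move graph are all alike.

**Theorem 3.1.** *Let $C$ be a core and $W$ a seed of any domain. There is $D\subseteq\mathfrak{Prop}$ such that*

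1. *every atom of $D$ is constant on $C$;*
2. *$\beta(u^D)=\beta(u)$ for all $u\in C$;*
3. *$C^D$ is a core, and $C^D\subseteq W$.*

**Proof.** Choose $D$ of least cardinality among the sets $u\triangle v$ with $u\in C$ and $v\in W$. Then $P=\{u\in C:u^D\in W\}$ is nonempty. Fix $u\in P$ and let $v=u^D$.

First, $\beta(u)=\beta(v)$. Otherwise a move from $u$ towards $v$ gives a state of $C$ that differs from $v$ on fewer than $|D|$ atoms.

Let $X=\{x\in\Omega:\beta(x)\neq\beta(u)\}$. For $x\in X$ put
$$\mathit{out}(x)=(u\triangle x)\setminus D=(v\triangle x)\setminus D,$$
and let $\mathcal E$ be the family of inclusion-minimal sets of this form.

*Claim: the moves from $u$ lead exactly to the states $u^E$, and the moves from $v$ exactly to the states $v^E$, for $E\in\mathcal E$.*

Take $E\in\mathcal E$ and $x\in X$ with $\mathit{out}(x)=E$. Let $u\leadsto u'$ and $v\leadsto v'$ be moves towards $x$. Both $u'$ and $v'$ lie in $X$, and both $\mathit{out}(u')$ and $\mathit{out}(v')$ are contained in $E$. By minimality both equal $E$, so $u'\triangle v'\subseteq D$. Lemma 3.1 gives $u'\in C$ and $v'\in W$. By the choice of $D$, therefore, $u'\triangle v'=D$.

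Now let $p\in D$. On $p$, the state $x$ agrees with $u$ or with $v$. If it agrees with $u$, then so does $u'\in[u,x]$. As $v'$ differs from $u'$ on $p$, it then agrees with $v$. The other case is symmetric. Thus neither move flips an atom of $D$, that is, $u'=u^E$ and $v'=v^E$.

Conversely, let $u\leadsto y$. Then $\mathit{out}(y)$ contains some $E\in\mathcal E$. Hence $u^E\in X\cap[u,y]$, which forces $y=u^E$. The same argument applies to $v$. This proves the claim.

By the claim, $P$ is closed under moves. As $C$ is a core, $P=C$. This gives item 2 and $C^D\subseteq W$. The claim also shows that $C^D$ is closed under moves, and that flipping $D$ is an isomorphism between the move graphs on $C$ and on $C^D$. So $C^D$ is a core. Finally, $C$ is strongly connected and none of its moves flips an atom of $D$, which gives item 1. ∎

**Corollary 3.1.** *In every domain, all cores have the same size, and this is the least size of a seed. If no atom is constant on some core, that core is contained in every seed. Given the table of $\beta$, a seed of least size can be computed in polynomial time.*

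**Proof.** For the first statement, apply Theorem 3.1 with $W$ a core, so that $W=C^D$. In the second, $D$ must be empty. For the third, build the move graph by inspecting all triples of states, and return any terminal strongly connected component. ∎

## 4 A Syntactic Account of the Core

Throughout this section the domain is unconstrained. Then moves have the following property:

$$\text{if } u\leadsto x \text{ and } p\in u\triangle x, \text{ then } \beta(x^p)\neq\beta(x). \tag{$*$}$$

Indeed, $x^p$ is a state of $[u,x]$ other than $x$, so its behavior is $\beta(u)$.

In particular, moves never flip an atom outside $\mathit{ess}(\emptyset)$. The cores are thus obtained by ignoring those atoms and then giving them arbitrary fixed values. This leaves the free case.

### 4.1 Critical States

**Definition 4.1 (Inquiry, critical state).** A sequence of literals $\ell_1,\dots,\ell_k$ is an *inquiry from* a term $\sigma$ if
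$$|\ell_i|\in\mathit{ess}(\sigma\cup\{\ell_1,\dots,\ell_{i-1}\})\quad\text{for all } i.$$
An *inquiry* is an inquiry from $\emptyset$. A state is *critical* if its $n$ literals can be arranged into an inquiry. We write $K$ for the set of critical states.

In our example, 001 is critical by the inquiry ¬*token*, *card*, ¬*power*. The state 111 is not: once either means of payment is known to be present, the other no longer matters.

The next two lemmas translate between inquiries and walks.

**Lemma 4.1.** *Let $\ell_1,\dots,\ell_k$ be an inquiry from $\sigma$, and let $u\in\mathit{val}(\sigma)$. Some walk of at most $n(n+1)/2$ moves leads from $u$ into $\mathit{val}(\sigma\cup\{\ell_1,\dots,\ell_k\})$.*

**Proof.** It suffices to show that if $w\in\mathit{val}(\tau)$ and $p\in\mathit{ess}(\tau)$, then at most $n-|\tau|$ moves inside $\mathit{val}(\tau)$ lead from $w$ to a state with the other value of $p$. We apply this at each literal of the inquiry that the current state falsifies.

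Fix $x,x^p\in\mathit{val}(\tau)$ with different behaviors. At any current state $y\in\mathit{val}(\tau)$, one of them has a behavior other than $\beta(y)$. Move towards that one. The move stays in $\mathit{val}(\tau)$, and it either flips $p$ or shrinks $(y\triangle x)\setminus\{p\}$. This set initially has at most $n-|\tau|-1$ elements. ∎

**Lemma 4.2.** *Consider a walk ending in $x$. Let $\sigma$ consist of the literals of $x$ whose atoms the walk never flips. List the other literals of $x$ by the time of their last flip, breaking ties arbitrarily. This list is an inquiry from $\sigma$.*

**Proof.** Let the last move that flips $p$ end in $y$. Neither the atoms of $\sigma$ nor those listed before $p$ are flipped later. So $y$ and $y^p$ agree with $x$ on all of them. By $(*)$, $\beta(y)\neq\beta(y^p)$. ∎

**Theorem 4.1 (Least state-set theorem).** *In a free domain, $K$ is a seed and is contained in every seed.*

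**Proof.** By Lemma 4.1, each critical state is reachable from every state. By Lemma 3.1, it belongs to every seed.

Conversely, let $C$ be a core and $x\in C$. Every single literal is an inquiry. So for each atom $p$, Lemma 4.1 gives a walk from $x$ that flips $p$. This walk stays in $C$, and it can be continued back to $x$ because $C$ is strongly connected. Concatenating these walks gives a walk that ends in $x$ and flips every atom. By Lemma 4.2, $x$ is critical. Hence $C=K$. ∎

In particular, a single false static law $\varphi$ of a free domain can be safely contracted by analogy only if it holds in all critical states.

### 4.2 From Seeds to Laws

A decision tree for $\beta$ is *irredundant* if the literals along each branch form an inquiry. From a seed alone, the agent can construct such a tree, and hence explicit laws.

> **Algorithm 1.** $\mathit{Laws}(W,\tau)$, first called with $\tau=\emptyset$.
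>
> 1. If there are $w,w^p\in W\cap\mathit{val}(\tau)$ with different behaviors, return $\mathit{Laws}(W,\tau\cup\{p\})\cup\mathit{Laws}(W,\tau\cup\{\neg p\})$.
> 2. Otherwise pick $w\in W\cap\mathit{val}(\tau)$ and return $\{(\tau,\beta(w))\}$.

**Corollary 4.1.** *Let $W$ be a seed of an unconstrained domain, listed with its behaviors. Algorithm 1 runs in polynomial time and returns at most $|W|$ pairs $(\tau,b)$. The sets $\mathit{val}(\tau)$ partition $\Omega$, and $\beta$ has the constant value $b$ on $\mathit{val}(\tau)$.*

**Proof.** Every $\tau$ that occurs is built by an inquiry, so $W$ meets $\mathit{val}(\tau)$ by Lemma 4.1. The final sets $\mathit{val}(\tau)$ partition $\Omega$, so there are at most $|W|$ of them. This also bounds the running time.

Suppose $\beta$ is not constant on $\mathit{val}(\tau)$. From any $u\in W\cap\mathit{val}(\tau)$ there is a move $u\leadsto w$ inside $\mathit{val}(\tau)$. For $p\in u\triangle w$, property $(*)$ gives $w\leadsto w^p$. Both $w$ and $w^p$ lie in $W\cap\mathit{val}(\tau)$, so step 1 applies. ∎

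When $\beta$ records executability, a pair $(\tau,b)$ yields $\tau\to\langle a\rangle\top$ for $a\in b$, and $\tau\to[a]\bot$ for $a\notin b$. For executability, this provides the syntactic operator asked for in [14] in the case of a seed of an unconstrained domain.

## 5 The Size of the Core

Let the domain be free. Put $T(\tau)=1$ if $\mathit{ess}(\tau)=\emptyset$, and otherwise
$$T(\tau)=\max_{p\in\mathit{ess}(\tau)}\bigl(T(\tau\cup\{p\})+T(\tau\cup\{\neg p\})\bigr).$$
Then $T=T(\emptyset)$ is the largest number of leaves of an irredundant decision tree.

Different critical states may need different orders of the atoms, so no single tree need display them all. Nevertheless, the largest tree bounds their number.

**Theorem 5.1.** *In every free domain, $T\leq|K|\leq T^{\log_2(2n+1)}$.*

**Proof.** By Lemma 4.1, the seed $K$ contains a state for each leaf of an irredundant tree. This gives the lower bound.

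For the upper bound we give each critical state a short code. For each $\tau$ and each $p\in\mathit{ess}(\tau)$, fix a literal $\ell\in\{p,\neg p\}$ with $T(\tau\cup\{\ell\})\leq T(\tau)/2$. Call it *light at* $\tau$, and call its complement *heavy at* $\tau$.

Let $x\in K$. Fix an inquiry listing its literals, and let $<$ be the resulting order on these literals and their atoms. Start with $\tau_0=\emptyset$. As long as $x$ contains a literal that is light at $\tau_{j-1}$, let $\lambda_j$ be the $<$-first one and put $\tau_j=\tau_{j-1}\cup\{\lambda_j\}$. Each step at least halves $T(\tau_j)$, so the process stops after $s\leq\log_2T$ steps.

The $\lambda_j$ need not increase with respect to $<$. *Mark* the index $j$ if $\lambda_j$ comes after all of $\lambda_1,\dots,\lambda_{j-1}$. In particular, index 1 is marked. The code of $x$ is the sequence of atoms $|\lambda_1|,\dots,|\lambda_s|$ together with the marks.

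We show that the code determines $x$. It determines the $\lambda_j$ and $\tau_j$ one after another, since $\lambda_j$ is light at $\tau_{j-1}$. Let $q$ be any other atom.

- If $q\in\mathit{ess}(\tau_s)$, then $x$ contains the literal on $q$ that is heavy at $\tau_s$, because the process has stopped.
- Otherwise let $t$ be least with $q\notin\mathit{ess}(\tau_t)$. As the domain is free, $t\geq1$. Let $l$ be the last marked index with $l\leq t$, so that $\lambda_l$ is the $<$-last literal of $\tau_t$. If $q$ came after $\lambda_l$, all of $\tau_t$ would precede $q$, and $q$ would not be essential at its turn. So $q$ comes before $\lambda_l$. Also $q\in\mathit{ess}(\tau_{l-1})$, because $l-1<t$. Since $\lambda_l$ is the first literal of $x$ that is light at $\tau_{l-1}$, the state $x$ contains the literal on $q$ that is heavy at $\tau_{l-1}$.

In both cases the literal is determined by $q$ and the code. The number of codes is at most $\sum_{s\leq\log_2T}(2n)^s\leq(2n+1)^{\log_2T}$. ∎

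The upper bound cannot be improved beyond a constant factor in the exponent.

**Theorem 5.2.** *For every sufficiently large power of two $n$, there is a free domain with $n$ atoms and two behaviors in which $|K|\geq T^{(\log_2n)/36}$.*

**Proof.** See Appendix A. ∎

A fixed number of laws with conjunctive antecedents does give a core of polynomial size.

**Theorem 5.3.** *Suppose that in a free domain $\beta(w)$ depends only on which of $k$ given terms $w$ satisfies. Then $|K|\leq(2n+1)^k$.*

**Proof.** Follow an inquiry for $x\in K$. Say that one of the $k$ terms *dies* at the first literal that contradicts it. Record, in order, the at most $k$ literals at which some term dies. The record determines which terms die, and at which recorded literal.

An unrecorded atom $q$ is essential at its turn, so it occurs in a term that is still alive. Among the terms that mention $q$, take one that lives longest. It is alive at the turn of $q$ and does not die there, so $x$ agrees with it on $q$. Thus the record determines $x$. There are at most $(2n+1)^k$ records. ∎

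On the other hand, having *some* small decision tree does not help. Let $\varphi_1=p_1$ and $\varphi_{i+1}=\neg(p_{i+1}\wedge\varphi_i)$, and let $\beta$ be the truth value of $\varphi_n$. It has a decision tree with $n+1$ leaves.

Deleting the literal on $p_{i+1}$ from an inquiry for $\varphi_{i+1}$ leaves an inquiry for $\varphi_i$. Every critical state of $\varphi_i$ can be extended by $p_{i+1}$, placed first. The literal $\neg p_{i+1}$ can only come last, and it can do so exactly when $\varphi_i$ is true. If $a_i$ and $b_i$ count the critical states where $\varphi_i$ is true and false, we get $a_{i+1}=a_i+b_i$ and $b_{i+1}=a_i$, with $a_1=b_1=1$. So $|K|$ is the Fibonacci number $F_{n+2}$.

## 6 Recognizing Indispensable States

Call a state *indispensable* if it belongs to every seed. Let a domain be given by two formulas: $\Omega=\mathit{val}(\mathcal S)$, and $\beta$ is the truth value of a precondition $\varphi$.

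**Theorem 6.1.** *Deciding whether a given state is indispensable is NP-complete when $\mathcal S=\top$. For arbitrary $\mathcal S$ it is PSPACE-complete, even if $\varphi$ is a disjunction of two atoms.*

**Proof.** See Appendix B. ∎

So the uniqueness of Theorem 3.1 holds under all static laws, but short certificates like those of Theorem 4.1 do not, unless NP = PSPACE.

## 7 An Application to Iterated Update

Winslett's update $X\diamond\varphi$ replaces each valuation in $X$ by the models of $\varphi$ closest to it [16]. Suppose a contingent formula $\varphi$ keeps changing its truth value, as when our machine keeps going in and out of service. Start with a nonempty $X_0\subseteq\mathit{val}(\neg\varphi)$. Put $X_{t+1}=X_t\diamond\varphi$ for even $t$, and $X_{t+1}=X_t\diamond\neg\varphi$ for odd $t$. There are no integrity constraints.

**Theorem 7.1.** *Let $n\geq2$ and $N=n(n+1)/2$.*

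1. *$X_{t+2}=X_t$ for all $t\geq N$.*
2. *If all atoms are essential to $\varphi$, then the valuations that belong to $X_N\cup X_{N+1}$ for every choice of $X_0$ are exactly the critical ones.*
3. *For every even $n\geq4$ there are $\varphi$ and $X_0$ such that some valuation first appears at a time $t\geq n(n-2)/8$.*

**Proof.** Let $\beta$ be the truth value of $\varphi$. Then $X_t$ is the set of endpoints of walks of $t$ moves from $X_0$. By $(*)$, every endpoint $x$ of a move lies on a walk $x\leadsto x^p\leadsto x$. Hence $X_t\subseteq X_{t+2}$ for $t\geq1$.

Let $x$ be reached from $u\in X_0$ by a nonempty walk. By Lemmas 4.2 and 4.1, it is also reached from $u$ in at most $N$ moves. If this second walk is empty, replace it by the walk of two moves just mentioned. So $x\in X_{t'}$ for some $1\leq t'\leq N$. The parity of $t'$ is fixed by $\beta(x)$, and item 1 follows.

For item 2, the core $K$ is strongly connected and contains states of both behaviors. So each critical state is reached from every state by a nonempty walk, and lies in $X_N\cup X_{N+1}$. If $X_0\subseteq K$, no other state is ever reached.

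Item 3 is proved in Appendix C. ∎

## 8 Related Work

The closest work is that of Satoh [11], who represents Boolean functions by case bases under the same inclusion-based similarity. His rule is asymmetric: a case is positive as soon as one of its closest stored cases is positive. Using Bshouty's monotone theory, he obtains case bases of size polynomial in the DNF and CNF sizes of the function. We require all closest states to be right, since the method of [14] favors none of them. The formulas $\varphi_n$ of Section 5 have short DNFs and CNFs, so the two requirements differ exponentially. To our knowledge, neither the uniqueness nor the description of the minimal sets has been established for the symmetric rule.

For numerical distances, seeds correspond to Hart's consistent subsets [5]. Wilfong [15] showed that finding a smallest one is NP-hard. Hajnal, Liu and Turán [4] bound their size for Boolean functions under Hamming distance. Their argument that parity needs every point propagates prototypes between neighbors, much as Lemma 3.1 does. Rohrer and Weber [8] obtain uniqueness for a different task, that of preserving the nearest-neighbor classification of all of Euclidean space for points in general position.

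Paulino-Passos and Toni [7] prove that a "concise" case base for argumentation-based classification is unique when it exists. That result rests on a default outcome and a fixed specificity order on cases. Our setting has neither.

Theorem 4.1 is named after Parikh's least atom-set theorem [6], which is used in [14]. The existence of a critical state in a free domain is known. It is Theorem 3.3 of Shtrakov and Damyanov [12], and follows from older results of Lupanov and of Salomaa [9] on essential variables. What we add is that the critical states form the least seed, together with the bounds on their number.

Some of our tools are borrowed. Counting through branches that halve a size is the idea behind heavy paths [13] and decision tree rank [2]. The overwriting of terms in Appendix A is the composition of sign vectors from the theory of oriented matroids [1]. Appendix B starts from a theorem of Gopalan et al. [3].

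## 9 Comments

### 9.1 Numerical Distances

Give the atoms positive weights, and measure $u\triangle x$ by its total weight. Every nearest state is then closest in our sense. Conversely, a closest state $u$ is the unique nearest one when the atoms of $u\triangle x$ have weight 1 and the others have weight $n+1$. So the seeds are exactly the sets on which the nearest-neighbor rule is right for *all* weighted Hamming distances at once.

For a single distance, Theorem 3.1 fails. Take five atoms and states $w_0,\dots,w_5$, where $w_i$ makes exactly the first $i$ atoms true. Give them the behaviors $A,A,B,B,A,A$. Under Hamming distance, $\{w_1,w_2,w_3,w_4\}$ is a minimal sufficient set, yet $\{w_0,w_3,w_4\}$ is sufficient too.

### 9.2 Reusing Guesses

As in Definition 9.3 of [14], our agent compares new states only with the original ones. Suppose instead that she adds states one at a time, in an arbitrary order, and treats earlier guesses as knowledge. In an unconstrained domain she is then safe exactly when she initially knows every $x$ with $\beta(x)\neq\beta(x^p)$ for some $p$.

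Indeed, if she knows all these states, every larger set is a seed by $(*)$. If she lacks such an $x$, she may meet it after $x^p$ and copy the wrong behavior.

The difference can be exponential. For the disjunction of two terms on disjoint sets of $n/2$ atoms, she now needs at least $2^{n/2}$ states, against at most $(2n+1)^2$ by Theorem 5.3. This is a reason to keep guesses apart from observations.

## 10 Concluding Remarks

We have determined what an agent must know in order to induce the behavior of actions safely by analogy. Over finitely many atoms, the minimal sufficient knowledge is unique up to flipping atoms that are constant on it. In a free domain it is the set of critical states, and its size is governed by the largest irredundant decision tree.

Two questions remain open. One is which restricted static laws, such as binary or Horn clauses, still admit short certificates of indispensability. The other is whether a form of uniqueness survives when a small fraction of wrong guesses is tolerated.

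## References

[1] A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler. *Oriented Matroids*. Cambridge University Press, 2nd edition, 1999.

[2] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation* 82(3), 1989.

[3] P. Gopalan, P. Kolaitis, E. Maneva and C. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing* 38(6), 2009.

[4] P. Hajnal, Z. Liu and G. Turán. Nearest neighbor representations of Boolean functions. arXiv:2004.01741, 2020.

[5] P. Hart. The condensed nearest neighbor rule. *IEEE Transactions on Information Theory* 14(3), 1968.

[6] R. Parikh. Beliefs, belief revision, and splitting languages. In *Logic, Language and Computation*, vol. 2, 1999.

[7] G. Paulino-Passos and F. Toni. Monotonicity and noise-tolerance in case-based reasoning with abstract argumentation. In *Proc. KR*, 2021. arXiv:2107.06413.

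[8] J. Rohrer and S. Weber. Reducing nearest neighbor training sets optimally and exactly. arXiv:2302.02132, 2023.

[9] A. Salomaa. On essential variables of functions, especially in the algebra of logic. *Annales Academiae Scientiarum Fennicae*, Series A I, 339, 1963.

[10] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2), 1970.

[11] K. Satoh. Analysis of case-based representability of Boolean functions by monotone theory. In *Proc. ALT*, LNAI 1501, 179–190, 1998.

[12] S. Shtrakov and I. Damyanov. On the complexity of finite valued functions. arXiv:1501.00265, 2015.

[13] D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26(3), 1983.

[14] I. J. Varzinczak. Action theory evolution. arXiv preprint, November 2008. See also: On action theory change, *Journal of Artificial Intelligence Research* 37, 189–246, 2010. Section and definition numbers refer to the preprint.

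[15] G. Wilfong. Nearest neighbor problems. *International Journal of Computational Geometry and Applications* 2(4), 383–416, 1992.

[16] M. Winslett. Reasoning about action using a possible models approach. In *Proc. AAAI*, 1988.

## A Proof of Theorem 5.2

Let $n=2^m$, $M=2^{m^2}$ and $L=\lfloor m/2\rfloor$. Choose $M$ terms $\pi_1,\dots,\pi_M$ at random. Independently for each term and each atom, the atom is absent with probability $1/2$, and occurs with each sign with probability $1/4$.

**Lemma A.1.** *With probability tending to 1 as $m\to\infty$, the following hold.*

1. *Every atom occurs in some $\pi_i$.*
2. *Every term with $5m^2$ literals is consistent with fewer than $6m$ of the $\pi_i$.*
3. *For $0\leq j<L$ and distinct indices $i_1,\dots,i_j,i,i'$, at least two atoms are absent from $\pi_{i_1},\dots,\pi_{i_j}$ and occur with opposite signs in $\pi_i$ and $\pi_{i'}$.*

**Proof.** Item 1 fails with probability at most $n2^{-M}$.

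A fixed term with $5m^2$ literals is consistent with $\pi_i$ with probability $(3/4)^{5m^2}\leq M^{-2}$. So item 2 fails with probability at most
$$(2n)^{5m^2}M^{6m}M^{-12m}=2^{5m^2-m^3}.$$

In item 3, for fixed indices, each atom qualifies independently with probability $2^{-j}/8\geq1/(8\sqrt n)$. Fewer than two qualify with probability at most $(n+1)e^{-(n-1)/(8\sqrt n)}$. There are at most $LM^{L+1}=2^{O(m^3)}$ choices of indices. Since $\sqrt n=2^{m/2}$, the union bound tends to 0. ∎

Fix terms with these three properties. Consider the unconstrained domain in which $\beta$ is the truth value of $\pi_1\vee\dots\vee\pi_M$.

By item 3 with $j=0$, any two of the terms clash on at least two atoms. Hence:

$$\text{if } y \text{ satisfies } \pi_i \text{ and } p \text{ occurs in } \pi_i, \text{ then } y^p \text{ satisfies none of the terms.} \tag{$\dagger$}$$

Together with item 1, this shows that the domain is free.

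*All irredundant trees are small.* Let $\tau$ have $5m^2$ literals, and consider an irredundant tree below $\tau$. Each tested atom occurs in some $\pi_i$ that is still consistent with the branch. At each node, designate an outgoing edge that contradicts such a term. By item 2, a branch uses fewer than $6m$ designated edges. It is determined by the depths at which it does so. Therefore $T(\tau)\leq(n+1)^{6m}$, and for large $m$
$$T\leq2^{5m^2}(n+1)^{6m}\leq2^{12m^2}.$$

*The core is large.* Let $\pi_i\circ u$ be the valuation that agrees with $\pi_i$ on the atoms of $\pi_i$, and with $u$ elsewhere. Let $\sigma$ be the part of $u$ outside the atoms of $\pi_i$. By $(\dagger)$, applied to $y=\pi_i\circ u$, every listing of $\pi_i$ is an inquiry from $\sigma$. By Lemma 4.1, $\pi_i\circ u$ is reachable from $u$. Hence $u\in K$ implies $\pi_i\circ u\in K$.

Fix $u\in K$. For each sequence of $L$ distinct indices, $K$ contains
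$$\pi_{i_1}\circ(\pi_{i_2}\circ\cdots(\pi_{i_L}\circ u)\cdots).$$
Suppose two such sequences first differ at position $j+1$. Item 3 gives an atom that is absent from their common first $j$ terms and on which their next terms clash. So the two valuations differ. For large $m$ we obtain
$$|K|\geq(M/2)^L\geq2^{m^3/3}\geq T^{m/36}.\qquad∎$$

## B Proof of Theorem 6.1

*Without static laws.* If some atom $p$ is inessential, then $\mathit{val}(p)$ and $\mathit{val}(\neg p)$ are disjoint seeds by $(*)$. In that case no state is indispensable, and none is critical. Together with Theorem 4.1, this shows that the indispensable states are exactly the critical ones. An order of the literals, with a witness of essentiality for each, is a polynomial certificate. So the problem is in NP.

For hardness, take a formula $\psi$ over $y_1,\dots,y_m$ and a new atom $z$. Let
$$\varphi=(y_1\wedge\dots\wedge y_m)\oplus(z\wedge\psi),$$
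where $\oplus$ is exclusive disjunction. If $\psi$ is unsatisfiable, then $z$ is inessential. Otherwise $\neg z,y_1,\dots,y_m$ is an inquiry. So the state with these literals is indispensable if and only if $\psi$ is satisfiable.

*With static laws.* By Lemma 3.1, a state is indispensable if and only if it is reachable from every state. Moves can be tested in polynomial space, so the problem is in PSPACE by Savitch's theorem [10].

For hardness we use the following result of [3]. Given a 3-CNF formula $\gamma$ and two of its models $s$ and $g$, it is PSPACE-complete to decide whether $s$ can be turned into $g$ by flipping one atom at a time, passing only through models of $\gamma$.

Let $y$ range over the valuations of the atoms of $\gamma$, and let $c(y)=|y\triangle s|\bmod2$. Add two atoms $z,t$, write valuations as triples $(y,z,t)$, and put $\varphi=z\vee t$. The states are:

- $\hat y=(y,c(y),0)$, for each $y$ satisfying $\gamma$;
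- both $(y,0,0)$ and $(y,1,0)$, for each $y$ falsifying $\gamma$;
- one further state $e=(s,0,1)$.

A formula $\mathcal S$ of polynomial size defines this set. We determine the moves.

- The only move from $e$ leads to $\hat s=(s,0,0)$, since $\hat s$ lies between $e$ and every state falsifying $\varphi$.
- Every state $(y,0,0)$ has a move to $e$, since $z$ is false throughout the interval between them.
- If $y$ falsifies $\gamma$, the only other moves from $(y,0,0)$ and $(y,1,0)$ lead to one another. Indeed, every other state with $t=0$ and the opposite behavior differs on $z$ as well.
- Let $y$ satisfy $\gamma$. Then $(y,1-c(y),0)$ is not a state, whereas $(y^p,1-c(y),0)$ is a state for every atom $p$ of $\gamma$. So the moves from $\hat y$ to states other than $e$ lead exactly to the states $(y^p,1-c(y),0)$.

Every state satisfying $\varphi$ has a move to one falsifying it. So $e$, and hence $\hat s$, is reachable from every state. It follows that $\hat g$ is indispensable if and only if it is reachable from $\hat s$.

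A shortest walk from $\hat s$ to $\hat g$ avoids $e$, whose only move returns to $\hat s$. It therefore also avoids the pairs of states over non-models of $\gamma$, which can be left only through $e$. The remaining moves are exactly the single flips between models of $\gamma$. Thus $\hat g$ is indispensable if and only if $s$ can be turned into $g$. ∎

## C Proof of Theorem 7.1, Item 3

Let $n=2m$, with atoms $y_1,\dots,y_m,z_1,\dots,z_m$, and read $z_{m+1}$ as $\top$. For $c\in\{0,1\}$ put
$$g_c=\bigoplus_{1\leq j\leq m,\ j\equiv c\ (\mathrm{mod}\ 2)}(z_j\wedge z_{j+1}).$$
The *height* of a valuation is the number of atoms $y_i$ that it makes true. Let $\varphi$ agree with $g_0$ at height 0 and with $g_1$ at height $m$. At the other heights, let $\varphi$ be true exactly when the height is odd.

Take $X_0=\{u\}$, where $u$ makes every $z_j$ true. If $u$ satisfies $\varphi$, replace $\varphi$ by its negation, which does not change the moves.

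The sequence $\neg z_1,\dots,\neg z_m$ is an inquiry, since $z_j$ occurs in $g_{j\bmod2}$ only in the summand $z_j\wedge z_{j+1}$. By Lemma 4.1, some walk from $u$ makes all the $z_j$ false. We show that every such walk is long.

Let the last flip of $z_j$ occur at move $t_j$, ending in $v_j$. By $(*)$, flipping $z_j$ at $v_j$ changes the value of $\varphi$. So $v_j$ has height 0 or $m$, the atom $z_j$ occurs in the corresponding $g_c$, and its partner in that summand is true at $v_j$.

We claim that $c\equiv j\pmod2$, and that $t_j<t_{j+1}$ if $j<m$. For $j=1$, the atom $z_1$ occurs only in $g_1$. For $j>1$, the other parity would make $z_{j-1}$ the partner. But $z_{j-1}$ is false at $v_j$, because $t_{j-1}<t_j$ by induction. So in each case the partner is $z_{j+1}$. If $j<m$, this atom is true at $v_j$ and must be flipped later. This proves the claim.

The walk thus passes between heights 0 and $m$ at least $m-1$ times.

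A single move changes the height by at most 2. Otherwise its interval would contain two valuations of consecutive heights, both strictly between the heights of its endpoints. These have different behaviors and neither is the target, contrary to Definition 3.2.

Hence the walk has at least $m(m-1)/2=n(n-2)/8$ moves. ∎
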